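# The Price of a Move: Near-Tight Regret for Distributed Split Learning on the Mobile Edge

Claude

*Autonomous unpublished manuscript*

***Abstract*—In mobile split learning, $U$ users choose among $S\ge U$ edge servers without seeing one another's locations. Kim, Zuo, Zhang and Joe-Wong argued that mobility then forces linear regret, but left its rate undetermined. We determine the worst-case rate up to logarithmic factors. If each user moves with probability at most $p$ per round, the optimal long-run regret per round lies between $\Omega(U\min\{1,Up/\log U\})$ and $O(U\min\{1,Up\log^4 S\})$. The upper bound is attained by a deterministic algorithm that communicates only through collisions and knows neither the reward parameters nor the mobility pattern. The lower bound uses users who move in groups. For independent users we prove the lower bound $\Omega(\min\{U^2p,Up^{3/5}\})$, even when colliding users may exchange messages of any length. This matches the algorithm up to logarithmic factors when $p\le U^{-5/2}$.**

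## I. Introduction

Split learning lets a mobile device train a large model by placing most of its layers on a nearby edge server. The right server depends on where the device is, how reliable each server is, and which servers other devices need. The Edge-MSL framework of Kim et al. [1] models this choice as a multi-player bandit problem.

Over $T$ rounds, a central controller achieves regret $O(U\sqrt{ST\ln T})$ [1, Theorem 1]. Without a controller, [1, Theorem 2] bounds the long-run regret per round from below by $\Delta_{\min}/(1+p_o/p_m)$. Here $p_m$ is the movement probability of a single user, $p_o$ is the probability that the algorithm recovers the optimum in a round, and $\Delta_{\min}$ is a minimum loss. The last two quantities are not determined, and the only accompanying upper bound is the trivial linear one. This leaves the question: **how much regret must a move cost when there is no controller?**

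### A. Challenges: Coordinating Mobile Users

A lower bound must cover **every possible protocol**, including those that signal through deliberate collisions. We therefore cannot assume a recovery probability.

An upper bound faces a **communication bottleneck**. A user hears only one collision bit per round. If all movers report their $U$ best servers to a leader, the reports pile up once there is more than about one move every $U$ rounds. If instead all users run a joint matching protocol after each move, $U$ users are occupied for about $U$ rounds. Either way, a move can cost about $U^2$.

### B. Token-MSL: Near-Optimal Regret per Move

We show that the correct worst-case price of a move is $U$, up to logarithmic factors. Our **technical contributions** are the following.

- We prove a *lower bound for all distributed algorithms* of $\Omega(U\min\{1,Up/\log U\})$ per round (Theorem 1). It involves no recovery probability or gap parameter.
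- We prove a *lower bound for independent users* of $\Omega(\min\{U^2p,Up^{3/5}\})$, using three locations on a line. For one mobile user, the setting of [1, Theorem 2], we obtain $\Omega(\min\{Up,1\})$ (Theorem 2).
- We give an *algorithm*, Token-MSL, that pays $O(U\log^4S)$ per move for arbitrary movement, on top of the optimal centralized regret $O(U\sqrt{ST})$ and a term polylogarithmic in $T$ (Theorem 3). This yields the minimax regret (Theorem 4).

| Mobility | Lower bound | Upper bound |
|---|---|---|
| General | $U\min\{1,Up/\log U\}$ | $U\min\{1,Up\log^4S\}$ |
| Independent users, $p\le U^{-5/2}$ | $U^2p$ | $U^2p\log^4S$ |
| One mobile user, $p\le 1/U$ | $Up$ | $Up\log^4S$ |

TABLE I: Worst-case long-run regret per round, up to absolute constants.

Section II reviews earlier work and Section III gives the model. Section IV develops centralized tools. Section V proves the distributed bounds, and Section VI concludes with what remains open.

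## II. Related Work

In **combinatorial bandits**, the analyses of [2], [3] give regret $O(U\sqrt{ST\log T})$ for matchings. The MOSS index [4] removes the logarithm for a single player, and Ye et al. [5] extend it to combinatorial actions at the cost of a logarithm of the action size. We use a MOSS index as well. Our main contribution is the mobility term.

In **multi-player bandits**, signaling by forced collisions comes from Boursier and Perchet [6]. The closest algorithm to ours is BEACON [7], which achieves $O(U\sqrt{ST\log T})$ for heterogeneous users who do not move. We borrow its use of a leader and of updates at powers of two. Work on changing environments treats arrivals and departures of identical players [8], i.i.d. contexts [9], or agents who track a common best arm over a communication graph [10]. We know of no earlier matching bounds on the cost of private moves.

In the **communication complexity of matching**, Blikstad et al. [11] solve bipartite matching with a near-linear number of bits by cutting planes. The first half of Lemma 2 is their method. Huang et al. [12] prove multiparty lower bounds for static matching with partitioned edges, and [13] maintains approximate matchings by explicit message passing. Theorem 1 uses the hardness of set disjointness [14], [15], a random relabeling as in [16], and the idea from [17] of separating one player from all the others. The construction in Theorem 2 resembles Zadeh's flow networks [18], in which successive augmentations repeatedly reverse the same edges.

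## III. System Model and Problem Formulation

**Physical Model.** We use the model of [1]. There are $U\ge2$ users, $S\ge U$ servers and $T$ rounds. In round $t$, user $u$ is at one of finitely many locations, $l_u^t$. The context $X_{l,s}\in\{0,1\}$ says whether server $s$ is in range of location $l$. We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\log=\log_2$. All implied constants are absolute.

**Service Offloading and Reward.** Each user offloads to one server per round. If $u$ is alone at $s$, it receives $Y_uX_{l_u^t,s}$ times an independent Bernoulli$(\mu_{u,s})$ variable, where $Y_u\in[0,1]$. The mean reward is
$$v^t_{u,s}=Y_uX_{l_u^t,s}\,\mu_{u,s}.$$

**Collisions.** Users collide when they choose the same server. As in the formulation of [1], this does not depend on whether the server is in range. Either no colliding user is served, or one is served uniformly at random. Our results hold under both rules.

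**User Mobility.** Movement is independent of the reward draws and of the algorithm. Let $V$ be the number of pairs $(u,t)$ with $t<T$ and $l_u^{t+1}\ne l_u^t$. An instance has *mobility $p$* if each user's location is a Markov chain that leaves any location with probability at most $p$. Then $\mathbb EV\le pUT$. Different users' chains may be dependent unless stated otherwise.

**Distributed Algorithms.** A user knows its index, $Y_u$, $U$, $S$, $T$ and the round number. Before choosing, it sees its own location and which servers are in range. Afterwards it sees its own reward and whether it collided. Token-MSL uses nothing more.

Our lower bounds cover the larger class of *$B$-bit algorithms*. Here each colliding user may also send $B$ bits to the server and receive a $B$-bit reply, which may depend on everything that server has received in collisions so far. The basic model is $B=0$, and the reservation algorithm of [1] is of this type. Theorems 1 and 2 also allow shared randomness and knowledge of all instance parameters.

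**Regret.** An *allocation* is an injective map $\sigma:[U]\to[S]$. For a nonnegative matrix $w$, let $w(\sigma)=\sum_uw_{u,\sigma(u)}$ and $\mathrm{opt}(w)=\max_\sigma w(\sigma)$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\big(\mathrm{opt}(v^t)-\text{total reward in round }t\big).$$
The served users always form a matching, so the conditional mean regret of each round is nonnegative.

## IV. Centralized Learning and Matching

This section gives an index that rarely changes, a matching procedure that reads few entries, and the cost of learning without mobility. Throughout it, $T\ge S$.

**Index Design.** Let $h=T/S$. Fix a user-server pair with parameter $\mu$, and let $\bar\mu^{(n)}$ be the mean of its first $n$ samples. Define $g^{(0)}=1$ and
$$g^{(n)}=\min\left\{1,\ \bar\mu^{(n)}+\sqrt{\frac{(\ln(h/n))_+}{2n}}\right\},\qquad n=1,2,4,\dots$$
The *current index* is $g^{(n)}$ for the largest $n\in\{0,1,2,4,\dots\}$ not exceeding the number of samples collected.

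**Lemma 1** (Index Errors)**.** *With $n$ ranging over powers of two,*
$$\mathbb E\sup_n(\mu-g^{(n)})_+=O(h^{-1/2}),\qquad \sum_n n\,\mathbb E\big(g^{(n)}-\mu-h^{-1/2}\big)_+=O(h^{1/2}).$$

*Proof:* For $b\ge0$ and either sign, Hoeffding's inequality gives
$$\mathbb E\big(\pm(\bar\mu^{(n)}-\mu)-b\big)_+\le\int_b^\infty e^{-2nz^2}dz\le \frac{e^{-2nb^2}}{\sqrt n}.$$
The first quantity is therefore at most $\sum_n\min\{1,n/h\}/\sqrt n=O(h^{-1/2})$. In the second, a term with $n\le h$ is at most $\sqrt n\,(1+\sqrt{\ln(h/n)})$, and a term with $n>h$ is at most $\sqrt n\,e^{-2n/h}$. Both sums over powers of two are $O(\sqrt h)$. ∎

**Matching with Few Queries.** Let $W$ be an unknown $U\times S$ matrix with entries in $\{0,\dots,U^2\}$. A *query* is an ordered list of triples $(u,s,b)$. Its answer is the first listed triple with $W_{u,s}=b$, or "none". An answer has $O(\log S)$ bits.

**Lemma 2** (Query Complexity)**.** *A deterministic procedure finds an allocation maximizing $W$ with $O(U\log^2U)$ queries.*

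*Proof:* We first optimize within a set $K$ of servers with $U\le|K|\le2U$, following [11]. Let $d=U+|K|$ and start from $P=[0,U^2+1]^d$, with one coordinate per user and per server of $K$. Repeat the following step $\lceil3d\ln(d(U^2+1))\rceil$ times, stopping early if $P$ has volume zero. Let $z$ be the centroid of $P$, and query for an entry with $s\in K$ and $W_{u,s}>z_u+z_s$.

- If there is one, record it and intersect $P$ with $\{y:y_u+y_s\ge W_{u,s}\}$.
- Otherwise, intersect $P$ with $\{y:\sum_i y_i\le\sum_i z_i\}$.

Grünbaum's theorem [19] says that a half-space whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Since $(1-1/e)^3<1/e$, the final volume is less than $d^{-d}$.

Let $\nu$ be the maximum weight of a matching into $K$. In a step of the second kind, $z$ is dual feasible, so $\sum_i z_i\ge\nu$. Suppose every matching of recorded entries has weight at most $\nu-1$. By duality for bipartite matching, some $y\in[0,U^2]^d$ satisfies all recorded constraints and has sum at most $\nu-1$. The cube $y+[0,1/d]^d$ then survives every step, contradicting the volume bound. So the recorded entries contain a matching of weight $\nu$, which we extend to an allocation into $K$. This takes $O(U\log U)$ queries.

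We now show how to choose $K$. Given an allocation $\sigma$, let each user $u$ in turn pick its best server $\kappa(u)$ among those unused by $\sigma$ and not yet picked, as long as any remain. This takes at most $U$ queries. Let $K$ consist of the servers of $\sigma$ and the picked servers.

Let $\sigma^*$ be optimal and $G=W(\sigma^*)-W(\sigma)$. Both allocations cover all users. Their symmetric difference thus consists of alternating cycles and paths, and each path contains exactly one server unused by $\sigma$, an endpoint $s=\sigma^*(u)$. The gains from switching these components sum to $G$. Divide them into two classes.

- The first class contains the components whose servers all lie in $K$. Switching just these gives an allocation into $K$.
- The second contains the paths with endpoint $s=\sigma^*(u)\notin K$. Such an $s$ was available at $u$'s turn, so $W_{u,\kappa(u)}\ge W_{u,s}$. Switching just these paths, with $\kappa(u)$ in place of $s$, gives an allocation into $K$ and gains at least as much.

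One class has total gain at least $G/2$, so optimizing within $K$ at least halves the gap. The gap is an integer and is at most $U^3$ for the initial allocation $\sigma(u)=u$. It vanishes after $O(\log U)$ repetitions. ∎

**Regret Analysis.** The following bound uses the standard argument of [20]. We include it for completeness.

**Proposition 1** (Cost of Learning)**.** *If $8\le U\le S\le T$, every algorithm, even a centralized one, has regret $\Omega(U\sqrt{ST})$ on some instance without movement.*

*Proof:* Set all $X$ and $Y$ to 1, and let $\epsilon=\frac14\sqrt{S/T}$. Give each user an independent uniform server $\theta_u$ of mean $\frac12+\epsilon$. All other means are $\frac12$. The expected number of distinct $\theta_u$ is at least $S(1-e^{-U/S})\ge(1-1/e)U$, so the expected optimum is at least $U/2+(1-1/e)\epsilon U$.

Fix $u$ and the other users' parameters. Let $n_s$ be the expected number of times $u$ chooses $s$ when its row is identically $\frac12$. We have $\mathrm{kl}(\frac12,\frac12+\epsilon)\le4\epsilon^2$. By the chain rule and Pinsker's inequality, the corresponding expectation when $\theta_u=s$ is at most $n_s+T\epsilon\sqrt{2n_s}$. Its average over $s$ is at most $T/S+T\epsilon\sqrt{2T/S}<T/2$. The average regret is therefore at least $(\frac12-\frac1e)\epsilon UT$. ∎

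## V. Distributed Allocation under Mobility

### A. Performance Limits of Distributed Algorithms

Our first bound comes from the time needed to find a vacant server. A user who moves sees many servers in range, and all but one are needed by others.

**Theorem 1** (Distributed Lower Bound)**.** *Let $8\le U\le S$ and $p\in[0,1]$. There is an instance of mobility $p$ on which, for every $T$, every $B$-bit algorithm satisfies*
$$\frac{\mathcal R(T)}T=\Omega\left(U\min\left\{1,\frac{Up}{B+\log U}\right\}\right).$$

*Proof:* We use the following result [14], [15]. Suppose Alice and Bob hold subsets of $[m]$ with at most one common element. Any public-coin protocol that decides whether the sets intersect, with error at most $1/3$, communicates $\Omega(m)$ bits.

*The instance.* Let $m=\lfloor U/4\rfloor\ge2$, and set all $Y$ and $\mu$ to 1. There is one location for each subset of $[4m]$, with exactly those servers in range. A *configuration* is drawn as follows.

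- Choose a uniform set $H\subset[4m]$ of $2m$ *vacant* servers.
- Each of $2m$ *blockers* has one server in range. The $i$-th blocker has the $i$-th element of $[4m]\setminus H$.
- Each of $2m$ *seekers* independently gets a range consisting of one uniform element of $H$ and a uniform $(m-1)$-subset of $[4m]\setminus H$.

Any remaining users have empty range. A configuration is drawn in round 1, and it is independently redrawn with probability $p$ in each later round. Each user's location is then a Markov chain of the required kind. The *age* of a round is the number of rounds since the latest draw, and is zero in the round of the draw.

*Claim.* There is an integer $\tau\ge1$ with $\tau=\Omega(U/(B+\log U))$ such that, conditional on round $t$ having age $k<\tau$, each seeker chooses its vacant server in that round with probability at most $1/2$.

For $k=0$, the vacant server is uniform in the seeker's range given everything the seeker knows. The probability is then at most $1/m\le1/2$.

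Now suppose the probability exceeds $1/2$ for some seeker $u$, round $t$ and age $1\le k\le m$. We build a disjointness protocol. Alice pads her set to size $m$ using $\{m+1,\dots,2m\}$, and Bob pads his to size $2m$ using $\{2m+1,\dots,4m\}$. They apply a public uniform permutation of $[4m]$. Alice takes her set as the range of $u$. Bob takes his as $H$ and generates all other ranges from it. If the inputs intersect, the result has exactly the law of a configuration.

The execution before round $t-k$ is independent of this configuration, so they sample it with public coins, together with the algorithm's randomness. They then simulate $k$ rounds, with Alice running $u$ and Bob running everything else. In each round, Alice sends a fresh public random hash of her chosen server into $[U^4]$. Bob compares it with the hashes of his users' choices, and tells her whether she collided and whether she was served. After a collision they also exchange the $B$-bit messages. A false hash match occurs with total probability at most $kU/U^4\le1/64$.

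Finally, Alice computes her choice for round $t$. If it lies in her set, she sends it, and Bob accepts if it lies in $H$. They never accept disjoint inputs, and they accept intersecting inputs with probability more than $31/64$. Two independent runs reduce the error below $1/3$ and use $O(k(B+\log U))$ bits. Hence $k=\Omega(m/(B+\log U))$, which proves the claim.

*The regret.* Condition on an age below $\tau$. The optimum equals $2m$ plus the number of distinct vacant servers in the seekers' ranges. Its expectation is at least $2m+2m(1-1/e)$. The algorithm earns at most $2m$ outside $H$ and, by the claim, at most $m$ in expectation inside $H$. The expected regret of the round is thus at least $(1-2/e)m\ge m/4$. Every round has age below $\tau$ with probability at least $1-(1-p)^\tau\ge\frac12\min\{1,p\tau\}$, and the theorem follows. ∎

Theorem 1 uses group movement, many locations and bounded messages. When movement is slow, none of these is needed. The next construction makes the optimal servers of many users depend on the *parity* of the number of movers at one location. A typical move must then be communicated to all of them.

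**Theorem 2** (Independent Users)**.** *Let $8\le U\le S$, $0<p\le1/16$ and $T\ge1/p$. The following hold for all $B$-bit algorithms, including $B=\infty$, on instances of mobility $p$ with three locations.*

*(a) There is an instance with independently moving users on which $\mathcal R(T)/T=\Omega(\min\{U^2p,\,Up^{3/5}\})$.*

*(b) There is an instance with one mobile user on which $\mathcal R(T)/T=\Omega(\min\{Up,1\})$.*

*Proof:* Place locations *west*, *center* and *east* at $-2,0,2$ on a line. Servers lie at $-1$, $0$ or $1$, and the range radius is 1. All $Y_u=1$. Each *mover* starts at west or east uniformly and switches sides with probability $p$ before each round, independently of the others. All other users stay at the center.

*The instance for (a).* Let
$$n=\min\{\lfloor(U+1)/3\rfloor,\lfloor p^{-2/5}\rfloor\}\ge3,\qquad\gamma=\frac1{32\sqrt n},$$
and let $\phi_j$ be $\gamma(j-n/2)$ clipped to $[-\frac1{16},\frac1{16}]$. A *cell* has $3n-1$ servers: $a_1,\dots,a_{n-1}$ at $-1$, $b_1,\dots,b_{n-1}$ at $1$, and $s_0,\dots,s_n$ at $0$. Its $3n-1$ users are as follows.

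- Each of $n$ movers has parameter $\frac12-\phi_j$ on $a_j$ and $\frac12+\phi_j$ on $b_j$.
- *Detector* $j\in[n-1]$ has parameter $\frac12$ on $a_j$, on $b_j$, and on its *exit*. The exit is $s_0$ for even $j$ and $s_n$ for odd $j$.
- *Relay* $i\in[n]$ has parameter $\frac12$ on $s_{i-1}$ and $s_i$.

We take $\lfloor U/(3n-1)\rfloor\ge U/(6n)$ disjoint cells and set all other parameters to zero. Given the locations and choices in a round, the mean regret is a sum of nonnegative contributions from the cells.

Fix a cell and let $N$ count its movers at west. Call $N$ *good* if $1\le N\le n-1$ and $|N-n/2|\le\sqrt n+\frac12$. The *target* of relay $i$ is $s_i$ for even $N$ and $s_{i-1}$ for odd $N$.

*Claim.* If $N$ is good, the cell's mean regret in the round is at least $1/16$ times the number of its relays that collide. It is also at least $\gamma$ if some relay does not choose its target.

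To prove this, put $\psi_j=\phi_j-\phi_N$ and assign the following prices, each at least $1/8$.

| West mover | East mover | $a_j$ | $b_j$ | Detector $j$ | Relay or $s_i$ |
|---|---|---|---|---|---|
| $\frac14-\phi_N$ | $\frac14+\phi_N$ | $\frac14-\psi_j$ | $\frac14+\psi_j$ | $\frac14+\lvert\psi_j\rvert$ | $\frac14$ |

The *slack* of a pair with positive mean reward is the sum of its two prices minus that mean. All mover and relay pairs have slack zero. Detector $j$ has slack $|\psi_j|-\psi_j$ at $a_j$, $|\psi_j|+\psi_j$ at $b_j$, and $|\psi_j|$ at its exit. All slacks are nonnegative.

There is a perfect matching of slack zero. The west movers take $a_1,\dots,a_N$ and the east movers take $b_N,\dots,b_{n-1}$. Detector $j$ takes $b_j$ if $j<N$, its exit if $j=N$, and $a_j$ if $j>N$. The relays take their targets. The cell's optimum is therefore the sum of all prices.

Let $M$ be the matching of served pairs in the cell with positive mean. Its regret equals its total slack plus the prices of the uncovered users and servers. A colliding relay is unserved with probability at least $1/2$, which gives the first assertion.

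For the second, an imperfect $M$ has regret at least $1/8\ge\gamma$. If $M$ is perfect, exactly one detector $j$ uses an exit, and this forces the server of every relay. If some relay is off target, then $j$ and $N$ have different parity. Since $\sqrt n+\frac32\le2\sqrt n$, clipping does not affect $\phi_{N-1},\phi_N,\phi_{N+1}$. By monotonicity of $\phi$, the slack $|\psi_j|$ is at least $\gamma$. This proves the claim.

*Coupling two executions.* We have $np\le p^{3/5}<1/4$. Let $\tau=\lfloor1/(4np)\rfloor\ge1/(8np)$ and divide time into blocks of $2\tau$ rounds. There are at least $npT$ complete blocks. Fix one.

Let $E_0$ be the event that no mover of the cell switches in the block. Let $E_1$ be the event that exactly one switch occurs, and that it precedes one of the first $\tau$ rounds. Then
$$\Pr(E_0)\ge1-2n\tau p\ge\tfrac12,\qquad\Pr(E_1)=n\tau p(1-p)^{2n\tau-1}\ge\tfrac1{16}.$$

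Couple an execution conditioned on $E_0$ with one conditioned on $E_1$. They share the past, the algorithm's randomness, the reward draw for every round and pair, and all movement in other cells. Let $\rho_0$ and $\rho_1$ be the cell's summed mean regrets over the block.

The two values of $N$ that occur are $N'$ and $N'+1$, where $N'\sim\mathrm{Bin}(n-1,\frac12)$ counts the west movers other than the one who switches. Both are good if $1\le N'\le n-2$ and $|N'-\frac{n-1}2|\le\sqrt n$. By Chebyshev's inequality, this has probability at least $1-2^{2-n}-\frac14\ge\frac14$. On this event there are two cases.

- Every relay collides in at least one execution during the block. Then $\rho_0+\rho_1\ge n/16$.
- Some relay collides in neither. By induction over rounds, it has the same observations and makes the same choices in both. Its two targets differ throughout the last $\tau$ rounds, so $\rho_0+\rho_1\ge\gamma\tau$.

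Since $n^{5/2}p\le1$, we have $\gamma\tau\ge n/256$. The cell's expected regret in the block is thus at least $\frac1{16}\mathbb E(\rho_0+\rho_1)=\Omega(n)$. Summing over cells and blocks gives $\Omega(UnpT)$, which proves (a).

*Part (b).* Use servers $s_0,\dots,s_{U-1}$, with $s_0$ at $-1$, $s_{U-1}$ at $1$ and the rest at $0$. There are $U-1$ relays as before, and one mover with parameter $\frac12$ on $s_0$ and $s_{U-1}$. All other parameters are zero. Each location of the mover admits a unique perfect matching of positive-mean pairs, and every relay has different targets in the two.

With all prices $\frac14$, the claim holds at both locations with $\gamma=\frac14$. The same coupling with $\tau=\lfloor1/(4p)\rfloor$ gives regret $\Omega(\min\{U,\tau\})$ in each of at least $pT$ blocks. ∎

### B. Token-MSL: Committee-Based Distributed Bandits

**Algorithm Intuition.** Each user's row of weights is stored in a *token*, and only token holders take part in computing the allocation. By Lemma 2, a committee of $k$ holders needs about $U$ rounds and causes about $kU$ collisions. A user who moves creates a new token and joins the committee at once, so no report waits in a queue. Tokens then travel toward one user along a binary tree. Each token keeps its holders on the committee for only $O(\log U)$ computations in total.

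**Communication.** Time is divided into *frames* of $F=\Theta(U\log^4S)$ rounds, with a fixed schedule of slots. During a frame, each user has a *home* $\sigma(u)$, where $\sigma$ is an allocation. Initially $\sigma(u)=u$. User 1, the *root*, knows $\sigma$. Every user knows its own home and the root's.

To send a bit to $u'$, user $u$ offloads to $\sigma(u')$ for 1 and stays home for 0, while $u'$ reads its collision indicator [6]. Users who are not sending stay home. Disjoint pairs can communicate simultaneously. Optional messages begin with a 1, so silence is recognizable and costs nothing. A user is *disturbed* in a round if it sends or receives a 1. Every undisturbed user is alone at its home.

**Weights and Tokens.** An undisturbed user with $Y_uX_{l_u^t,\sigma(u)}>0$ collects one Bernoulli sample of its home. With $g_{u,s}^t$ the current index from Section IV, define the *scores* and *weights*
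$$q^t_{u,s}=\lfloor TY_ug^t_{u,s}\rfloor/T,\qquad w^t_{u,s}=X_{l_u^t,s}\,q^t_{u,s}.$$
Let $\hat w^f$ be the weight matrix in the first round of frame $f$.

A token created by $u$ in frame $f$ lists $u$ and a set $K_u$ of $U$ servers with the largest $\hat w^f_{u,s}$. For each $s\in K_u$, it also lists the context bit and $\lfloor U^2\hat w^f_{u,s}\rfloor$. It has $O(U\log S)$ bits.

Restricting each user to $K_u$ preserves the optimum. A user assigned outside $K_u$ can move into $K_u$ without loss, because the others occupy at most $U-1$ servers.

Exact scores reach the root separately, through a queue of bits called the user's *outbox*. This keeps the frame length independent of $T$.

> **Algorithm 1: Token-MSL, one frame**
>
> 1. **Snapshot.** Each user notes its location and scores. For each score that differs from the previous snapshot (every score in frame 1), it appends a fixed-length record $(s,q_{u,s})$ to its outbox. The user is *fresh* if its outbox is nonempty or its location differs from the previous snapshot. A fresh user creates and holds a new token.
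> 2. **Roll call.** In its own slot, each $u\ne1$ sends the root five bits: whether it holds a token, whether it is fresh, whether its outbox is nonempty, the first outbox bit (which it removes, sending 0 if there is none), and whether outbox bits remain. The root empties its own outbox. The frame is *busy* if the root is fresh or another user holds a token. Otherwise the remaining steps are silent.
> 3. **Committee formation.** The committee consists of the root and all token holders. The root arranges it in a balanced binary tree with itself at the top. It tells each member $u$ its position, its tree neighbors' homes and the home of user $\lfloor u/2\rfloor$. The $U$-bit list of fresh users is broadcast down this tree, and their older tokens are deleted.
> 4. **Matching.** The committee runs Lemma 2 on the matrix with $W_{u,s}=\lfloor U^2\hat w^f_{u,s}\rfloor$ for $s\in K_u$ and zeros elsewhere. For each query, a member sends its tree parent the earliest valid triple among its own tokens and its children's reports. The root broadcasts the answer.
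> 5. **Forwarding.** Each committee member $u\ne1$ that held a token after step 3 hands one such token to user $\lfloor u/2\rfloor$.
> 6. **Announcement.** If the root holds all tokens and all outboxes are empty, it replaces the result of step 4 by an exact maximizer of $\hat w^f$. It sends each user that user's new home and its own. These take effect in the next frame.

The algorithm is well defined. A user who is not fresh has an unchanged snapshot, so after step 3 the committee holds exactly one accurate token per user. Queries need not be transmitted, because they are determined by earlier answers. When the condition in step 6 holds, the root knows all snapshot scores and the contexts on every $K_u$, which suffices to maximize $\hat w^f$.

Tree transmissions are scheduled level by level, with separate slots for left and right children, so simultaneous pairs are disjoint. Slots are sized for a committee of all $U$ users. A query takes $O(\log U\log S)$ rounds, so step 4 takes $O(U\log^4S)$ rounds. Each other step takes $O(U\log^2S)$ rounds. This fixes $F$.

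**Theorem 3** (Token-MSL Regret Upper Bound)**.** *For $2\le U\le S\le T$ and any movement process, Markovian or not, Token-MSL satisfies*
$$\mathcal R(T)=O\Big(U\sqrt{ST}+U\log^4S\,\big(\mathbb EV+US\log^2T\big)\Big).$$

*Proof:* Put $Z=V+US\log^2T$. For counting purposes, let the last frame run to completion. We bound the losses from communication, outdated allocations and learning in turn.

*Communication.* Each score changes at most $1+\log T$ times, and each record has $O(\log T)$ bits. Whenever a token is created, its creator has either moved since the previous snapshot or removes an outbox bit in that frame. Hence $O(Z)$ tokens are created.

Let $k_f$ be the committee size in a busy frame $f$, and set $k_f=0$ in other frames. Every non-root member deletes or forwards a token during the frame. A token is deleted at most once and forwarded at most $\log U$ times. In a busy frame with no non-root member, the root creates a token. Therefore
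$$\sum_fk_f=O(Z\log U).\tag{1}$$

A busy frame transmits $O(k_fU\log^3S)$ ones. Step 4 dominates, with $O(U\log^2U)$ queries and $O(\log S)$ bits per query on each tree edge. Other frames transmit only zeros. If $D_t$ counts the disturbed users in round $t$, then
$$\sum_tD_t=O(ZU\log^4S).\tag{2}$$

*Outdated allocations.* Let $\sigma_f$ be the homes in frame $f$. We claim that
$$\mathrm{opt}(\hat w^f)-\hat w^f(\sigma_{f+1})\le\frac1U\,\mathbf 1\{\text{frame }f+1\text{ is busy}\}.\tag{3}$$
Suppose frame $f$ is busy, as frame 1 is. If step 6 computes an exact maximizer, the left side is zero. Otherwise rounding loses at most $U\cdot U^{-2}$. In that case some non-root user retains a token or an outbox bit, so frame $f+1$ is busy.

If frame $f$ is not busy, then $\hat w^f=\hat w^{f-1}$ and $\sigma_{f+1}=\sigma_f$. The left side is then zero by (3) for $f-1$. This proves (3) by induction.

Write $\sigma^t$ for the homes in round $t$. For $t$ in frame $f+1$, let $d_t$ count the rows in which $w^t$ and $\hat w^f$ differ. Changing one row changes the weight of any allocation by at most 1. So $\mathrm{opt}(w^t)-w^t(\sigma^t)$ is at most $2d_t$ plus the right side of (3).

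Each move or score change contributes to $d_t$ for at most $2F$ rounds, so $\sum_td_t=O(FZ)$. The first frame contributes at most $UF$, and (1) bounds the number of busy frames. Thus
$$\sum_t\big(\mathrm{opt}(w^t)-w^t(\sigma^t)\big)=O\Big(UF+FZ+\frac FU Z\log U\Big)=O(ZU\log^4S).\tag{4}$$

*Learning.* Let $\sigma_*^t$ be an optimal allocation for $v^t$, chosen as a function of the locations. Let $Q_t$ be the set of undisturbed users. The conditional mean regret in round $t$ is at most
$$\big[v^t(\sigma^t_*)-w^t(\sigma^t_*)\big]+\big[\mathrm{opt}(w^t)-w^t(\sigma^t)+D_t\big]+\sum_{u\in Q_t}(w^t-v^t)_{u,\sigma^t(u)}.\tag{5}$$
The middle term is covered by (2) and (4).

We may draw in advance, for each pair, the i.i.d. sequence of samples it will collect. These sequences are independent of the movement, and hence of $\sigma_*^t$. For every pair,
$$v^t_{u,s}-w^t_{u,s}\le\frac1T+\sup_n\big(\mu_{u,s}-g_{u,s}^{(n)}\big)_+.$$
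By Lemma 1, the first term of (5) has total expectation $O(U+UT/\sqrt h)=O(U\sqrt{ST})$.

A summand in the last term vanishes unless a sample of that pair is collected. When one is, the summand is at most $h^{-1/2}+(g^t_{u,s}-\mu_{u,s}-h^{-1/2})_+$. At most $n$ samples are collected while $g^{(n)}$ is current for $n\ge1$, and at most one while $g^{(0)}$ is current. By Lemma 1, the total expectation is at most
$$UT/\sqrt h+US\big(1+O(\sqrt h)\big)=O(U\sqrt{ST}).$$
Adding the three contributions proves the theorem. ∎

### C. The Minimax Regret

Let $\mathcal R^*(T,p)$ be the infimum, over distributed algorithms, of the worst-case regret on instances of mobility $p$.

**Theorem 4** (Minimax Distributed Regret)**.** *For $8\le U\le S\le T$ and all $p\in[0,1]$,*
$$\mathcal R^*(T,p)=\Omega\Big(U\sqrt{ST}+UT\min\{1,Up/\log U\}\Big),$$
$$\mathcal R^*(T,p)=O\Big(U\sqrt{ST}+UT\min\{1,Up\log^4S\}+U^2S\log^4S\log^2T\Big).$$
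*Moreover, the optimal worst-case value of $\limsup_{T\to\infty}\mathcal R(T)/T$ obeys the bounds in Table I.*

*Proof:* The lower bound combines Proposition 1 with Theorem 1 for $B=0$. The upper bound follows from Theorem 3, the inequality $\mathbb EV\le pUT$, and the trivial bound $\mathcal R(T)\le UT$.

For an unbounded horizon, restart Token-MSL with horizons $S,2S,4S,\dots$. The epochs that meet the first $T$ rounds have total length at most $2T+S$, and the terms not involving $V$ sum to $o(T)$. The expected number of moves per round is at most $pU$, or at most $p$ with one mobile user. This gives the upper bounds in Table I.

The lower bounds in the table follow from Theorems 1 and 2, whose instances do not depend on $T$. In the last row, we apply Theorem 2(b) with movement probability $\min\{p,1/16\}\ge p/2$. ∎

## VI. Conclusion

In the Edge-MSL model, a move costs $U$ units of regret in the worst case, up to factors polylogarithmic in the number of servers. With $\mathbb EV=O(\sqrt{ST}/\log^4S)$ and a long enough horizon, distributed users match the optimal centralized regret up to a constant. With $p$ of order $(\log U)/U$, every distributed algorithm can be made to lose a constant fraction of the available reward.

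Three questions remain. Our general bounds differ by a factor of at most $O(\log^4S\log U)$. For independent users with $p\gg U^{-5/2}$, we have not determined the optimal rate. Finally, Token-MSL is designed for regret alone: it computes exact centroids, which is expensive, and it signals at servers that may be out of range. The optimal rate when users may contact only in-range servers is open.
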